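# Memory Size and Regret against Probabilistic Oblivious Automata

Claude

*Autonomous unpublished manuscript*

**Abstract**

An agent with $n$ memory states faces, for $L\le\infty$ stages, the output of an unknown probabilistic oblivious automaton with $k$ states, that is, of a hidden Markov source. The alphabet $I$ and the action set $J$ are fixed finite sets, and the stage cost $g(i,j)$ is arbitrary. The agent's regret is his average cost minus that of an observer who knows the automaton.

We determine the limit of the minimax regret as $k\to\infty$. If $\min(\log n,L)=k^{1+\beta+o(1)}$ with $0\le\beta\le1$, the limit is
$$\rho(\beta)=\max\Big\{E\,[v(p,0)-v(p,\theta)]\ :\ \beta\,E\theta\le E\big((1-\beta)H(p)-\theta\big)^+\Big\}.$$
Here $v(p,\theta)$ is the distortion-rate function that appears in Neyman's theorem on periodic sequences, $H$ is the entropy, and the maximum is over random pairs $(p,\theta)$. The lower bound also holds for agents with a clock and a randomizing device. When $L=\infty$, a deterministic stationary automaton attains the limit.

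Behind the formula is a theorem that involves no cost function. For $0<\beta<1$, we characterize all limiting joint distributions of the forecasts of a Bayesian learner and of the informed observer over $k^{1+\beta+o(1)}$ stages.

## 1 Introduction

A regularity in market data is rarely an exact cycle. More often the data are driven by an unobserved state that moves at random. A trader who knows the law of this motion has an edge over one who must learn it from a limited record and with a limited memory. We compute the size of this edge.

At each stage $t$ an agent chooses $j_t\in J$, then sees $i_t\in I$, and pays $g(i_t,j_t)$. Neyman [8] studies the case in which $(i_t)$ is produced by a deterministic oblivious automaton with $k$ states, and so is eventually periodic. Set
$$v(p,\theta)=\min\{E_Q\,g(i,j):\ Q\in\Delta(I\times J),\ Q_I=p,\ H(Q_I)+H(Q_J)-H(Q)\le\theta\}.$$
He shows that the best cost that $2^{\theta k}$ memory states can guarantee tends to $\max_p v(p,\theta)$. In particular, a number of bits linear in $k$ removes the edge of the informed trader. He also allows the agent's automaton to randomize its actions and transitions. The automaton that produces the data, once chosen, remains deterministic.

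We allow that automaton to randomize too. It can then produce pure noise, so we measure learning by *regret*: the excess cost over an observer who sees the same data and knows the automaton, though not its current state.

Our main result is that the minimax regret converges to $\rho(\beta)$ when the smaller of the number of memory bits and the number of stages is $k^{1+\beta+o(1)}$, with $0\le\beta\le1$. The function $\rho$ is continuous. Its value $\rho(0)$ is the regret of the best constant mixed action, and $\rho(1)=0$. Thus a memory linear in $k$ is now asymptotically useless in the worst case. On the other hand, the automaton has on the order of $k^2$ free parameters, and yet every fixed positive regret is attained with $k^{2-c}$ bits and stages, for some $c>0$. In predicting a bit, the exponent needed for regret $\varepsilon$ is $2-(4/\ln2+o(1))\varepsilon^2$ as $\varepsilon\to0$.

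The second result describes the learning itself. Let $p$ be the forecast of a Bayesian learner and $q$ that of the informed observer, at a stage drawn uniformly from the first $k^{1+\beta+o(1)}$ stages, where $0<\beta<1$. A distribution of $(p,q)$ can arise in the limit if and only if there is a $\{0,1\}$-valued random variable $\varphi$ such that $E[q\mid p,\varphi]=p$ and
$$\beta\,E[(1+\varphi)H(p)]\le E[(\beta+\varphi)H(q)].\tag{1}$$

The variable $\varphi$ has a concrete meaning. A probabilistic automaton can draw a word of future letters in one transition, and use that word at once to select its next state. In this way it consults a table with far more than $k$ entries. The stages with $\varphi=1$ are those in which the word is being revealed. During these stages both the old state and the new state are informative about the output, and the stages count twice on the left side of (1). We show that every automaton is subject to this accounting.

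We turn to earlier work. Ben-Porath [2] and Neyman and Spencer [9] study the memory needed to exploit deterministic automata, and Peretz [10] studies the time and memory needed to find the length of a cycle. For hidden Markov sources, Sharan, Kakade, Liang and Valiant [11] show that a window of $O(\log k)$ letters suffices for any fixed accuracy when the source is known. They note that on the order of $k^2$ observations suffice when it is unknown. For stationary sources over a fixed alphabet, Han, Jiang and Wu [5] bound the Kullback–Leibler prediction risk by $O((k^2/L)\log(L/k^2))$ when $L\ge Ck^2$, and match this bound when $L\ge k^C$, for a constant $C$.

These results do not determine the regret between $k$ and $k^2$. Moreover, the customary passage from entropy bounds to general costs through Pinsker's inequality (see [7]) is not tight in this range, as Section 5 illustrates.

Our proofs borrow three devices. Charging the agent the entropy of his memory state follows [8]. The soft covering lemma is due to Wyner [12]. Replacing a distribution by a small sample from it is the method of Althöfer [1] and Lipton and Young [6].

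## 2 Preliminaries

Fix $G=\langle I,J,g\rangle$ with $I$ and $J$ finite and $|I|\ge2$. Logarithms are to base 2, $[k]=\{1,\dots,k\}$, and $i_{<t}=(i_1,\dots,i_{t-1})$. The $\ell_1$ distance between distributions is $\|p-q\|$, their relative entropy is $\mathrm{KL}(p\|q)$, and $\|g\|=\max|g(i,j)|$. The function
$$V(p)=v(p,0)=\min_j\sum_ip(i)g(i,j)$$
is concave and Lipschitz. All asymptotic notation refers to $k\to\infty$.

A *probabilistic oblivious automaton* $\sigma$ of size $k$ consists of

- a distribution of the initial state $s_1\in[k]$, and
- a kernel $P(\cdot\mid s)\in\Delta(I\times[k])$, $s\in[k]$.

At stage $t$ the pair $(i_t,s_{t+1})$ is drawn from $P(\cdot\mid s_t)$. The set of these automata is $\mathcal A^o_\Delta(k)$. For a word $y$, let $P_s(y)$ be the probability that the output from state $s$ begins with $y$.

An *automaton of the agent* consists of a set $M$ of states, an initial state, an action function $M\to J$, and a transition function $M\times I\to M$. The set of those with at most $n$ states is $\mathcal A(n)$. As in [8], $\mathcal A^*_\Delta(n)$ is the larger class in which actions and transitions may be random and may depend on the stage.

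The *informed forecast* $q_t$ is the distribution of $i_t$ given $\sigma$ and $i_{<t}$. The regret of a strategy $\tau$ of the agent is
$$\mathrm{Reg}_L(\sigma,\tau)=\frac1L\sum_{t=1}^LE_{\sigma,\tau}\,[g(i_t,j_t)-V(q_t)]\ \ge0,$$
and $\mathrm{Reg}_\infty=\limsup_L\mathrm{Reg}_L$. The minimax regret is
$$R^L[k,n]=\inf_{\tau\in\Delta(\mathcal A(n))}\ \sup_{\sigma\in\mathcal A^o_\Delta(k)}\mathrm{Reg}_L(\sigma,\tau).$$

A *prior* is a finitely supported distribution $\mu$ on $\mathcal A^o_\Delta(k)$. When $\sigma$ is drawn from $\mu$, the *Bayesian forecast* $p_t$ is the distribution of $i_t$ given $i_{<t}$ alone. We write $\lambda(\mu,L)$ for the distribution of $(p_t,q_t)$ when $t$ is uniform on $[L]$. Convergence of such distributions is weak convergence.

We use four standard facts.

**(F1)** Let $F$ and $Z$ be random variables, with $Z$ finitely valued. Let $u_t$ and $\tilde u_t$ be the distributions of $i_t$ given $(F,i_{<t})$ and $(F,Z,i_{<t})$, respectively. Then
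$$\sum_{t=1}^TE\,\mathrm{KL}(\tilde u_t\|u_t)\le H(Z),\qquad \frac1T\sum_{t=1}^TE\|\tilde u_t-u_t\|\le\sqrt{2H(Z)/T}.$$
This follows from the chain rule and Pinsker's inequality [3].

**(F2)** If a word $x$ has distribution $\nu$, and $\nu'=u_1\otimes\dots\otimes u_m$, then $E\|\nu(\cdot\mid x_{<t})-u_t\|\le2\|\nu-\nu'\|$ for each $t$. Indeed, the left side is the distance between $\nu_{\le t}$ and $\nu_{<t}\otimes u_t$, and both are within $\|\nu-\nu'\|$ of $\nu'_{\le t}$.

**(F3)** If $x$ has distribution $\nu$ and $\nu'$ is any distribution, then $\Pr(\nu'(x)>\nu(x)/\eta)\le\eta$, by Markov's inequality.

**(F4)** (Soft covering; [12], and [4, Lemma IV.1] in this form.) Let $(u,x)$ be finitely valued, with mutual information smaller than $R$. Draw a codebook of $\lceil2^{mR}\rceil$ independent words, each made of $m$ iid copies of $u$. Pass a uniformly chosen codeword through the memoryless channel from $u$ to $x$. The distance between the output distribution and that of $m$ iid copies of $x$ tends to 0, in expectation over the codebook, as $m\to\infty$.

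## 3 The results

For $0\le\beta\le1$ define
$$\rho(\beta)=\sup\Big\{E\,[v(p,0)-v(p,\theta)]\ :\ \beta\,E\theta\le E\big((1-\beta)H(p)-\theta\big)^+\Big\},\tag{2}$$
where $(p,\theta)$ ranges over the random elements of $\Delta(I)\times[0,\log|I|]$. By Carathéodory's theorem, it is enough to consider those with at most three values. Set $\rho(\beta)=\rho(0)$ for $\beta<0$ and $\rho(\beta)=0$ for $\beta>1$.

A *forecast triple* is a random element $(p,q,\varphi)$ of $\Delta(I)\times\Delta(I)\times\{0,1\}$ with $E[q\mid p,\varphi]=p$. We associate with it the numbers
$$A=E[H(p)-H(q)],\qquad B=E[\varphi H(p)],\qquad C=E[\varphi H(q)].$$
By concavity of $H$, we have $A\ge0$ and $B\ge C\ge0$. Inequality (1) reads
$$\beta(A+B)\le C.$$
A triple that satisfies it is *$\beta$-feasible*, and *strictly* so if the inequality is strict. A triple is *simple* if it has finitely many values and the values of $(p,\varphi)$ have rational probabilities. Let $\mathcal M(\beta)$ be the set of distributions of $(p,q)$ in $\beta$-feasible triples.

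The first proposition shows what the source can hide.

**Proposition 1** *Let $0\le\beta<1$, and let $(p,q,\varphi)$ be a simple, strictly $\beta$-feasible triple. There are $\varepsilon>0$ and priors $\mu_k$ such that the following hold for all integers $L_k\ge\log^3k$.*

*(a) If $L_k\le k^{1+\beta+\varepsilon}$, then $\lambda(\mu_k,L_k)$ converges to the distribution of $(p,q)$.*

*(b) If $\min(\log n_k,L_k)\le k^{1+\beta+\varepsilon}$, then every mixture $\tau$ of automata in $\mathcal A^*_\Delta(n_k)$ satisfies*
$$\int\mathrm{Reg}_{L_k}(\sigma,\tau)\,d\mu_k(\sigma)\ge E[V(p)-V(q)]-o(1).$$
*The error term is uniform in $\tau$, $n_k$ and $L_k$.*

The second proposition shows that it can hide no more.

**Proposition 2** *Let $0<\beta<1$, $\varepsilon>0$, and $T_k\ge k^{1+\beta+\varepsilon}$. For every sequence of priors $\mu_k$ on $\mathcal A^o_\Delta(k)$, all limit points of $\lambda(\mu_k,T_k)$ belong to $\mathcal M(\beta)$.*

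We can now state the main results.

**Theorem 1** *Let $n_k\in\mathbb N$ and $L_k\in\mathbb N\cup\{\infty\}$ satisfy $\min(\log n_k,L_k)=k^{1+\beta+o(1)}$, where $\beta>-1$. Then*
$$\lim_{k\to\infty}R^{L_k}[k,n_k]=\rho(\beta).$$
*The limit is the same if the agent may use mixtures of automata in $\mathcal A^*_\Delta(n_k)$. If $L_k=\infty$ for all $k$, it is also the same if he must use a single automaton in $\mathcal A(n_k)$.*

Memory and duration thus enter the limit in the same way. Taking $n_k=|I|^{L_k}$ gives the learning curve of an agent whose memory is unrestricted.

**Theorem 2** *Let $0<\beta<1$ and $L_k=k^{1+\beta+o(1)}$. For every sequence of priors $\mu_k$ on $\mathcal A^o_\Delta(k)$, all limit points of $\lambda(\mu_k,L_k)$ belong to $\mathcal M(\beta)$. Conversely, every element of $\mathcal M(\beta)$ is the limit of $\lambda(\mu_k,L_k)$ for some such sequence.*

The proofs use two lemmas. Fix a kernel $P$ and a number $D\ge1$. Call a run $s_a,i_a,s_{a+1},\dots,i_{b-1},s_b$ *regular* if
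$$P_{s_{t+1}}(i_{t+1}\dots i_{b-1})\le D\,P_{s_t}(i_t\dots i_{b-1})\qquad\text{for all }a\le t<b.\tag{3}$$
That is, no transition multiplies the likelihood of the remaining output by more than $D$. Let $P^{\rm reg}_s(y)$ be the probability that the run of length $|y|$ from $s$ is regular and has output $y$.

**Lemma 1** *Let $\ell\in\mathbb N$, let $0<\eta<1$, and let $N>2D\ell^2\eta^{-2}\ln(k|I|^{\ell+1})$ be an integer. For every kernel $P$ on $k$ states there is a kernel $\hat P$, whose entries are multiples of $1/N$, such that*
$$\hat P_s(y)\ge P^{\rm reg}_s(y)-\eta P_s(y)$$
*for every state $s$ and every word $y$ of length at most $\ell$.*

**Lemma 2** *For $0\le\beta\le1$, the supremum in (2) is attained and equals the maximum of $E[V(p)-V(q)]$ over $\mathcal M(\beta)$. The function $\rho$ is continuous and nonincreasing. For $0<\beta\le1$, $\mathcal M(\beta)=\bigcap_{0\le\beta'<\beta}\mathcal M(\beta')$. For $0\le\beta<1$, the distributions that come from simple, strictly $\beta$-feasible triples are dense in $\mathcal M(\beta)$.*

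## 4 Proofs

### 4.1 Proof of Lemma 1

Set $\delta=\eta/\ell$ and $Z_s(y)=\big(P^{\rm reg}_s(y)-|y|\delta P_s(y)\big)^+$. For every state $s$ and every word $iy$ of length at most $\ell$ with $P_s(iy)>0$, define
$$\psi(i',s')=\mathbf 1\{i'=i,\ P_{s'}(y)\le DP_s(iy)\}\ \frac{Z_{s'}(y)}{P_s(iy)}.$$
Take expectations with respect to $P(\cdot\mid s)$. Since $Z_{s'}(y)\le P_{s'}(y)$, we have $0\le\psi\le D$ and $E\psi\le1$. Hence $E\psi^2\le D$. By (3),
$$P^{\rm reg}_s(iy)=\sum_{s'}P(i,s'\mid s)\,\mathbf 1\{P_{s'}(y)\le DP_s(iy)\}\,P^{\rm reg}_{s'}(y),$$
and therefore
$$P_s(iy)\,E\psi\ge P^{\rm reg}_s(iy)-|y|\delta P_s(iy).\tag{4}$$

Let $\hat P(\cdot\mid s)$ be the empirical distribution of $N$ independent draws from $P(\cdot\mid s)$, and let $\hat E$ denote its expectation. For $a\ge0$ we have $Ee^{-a\psi}\le\exp(-aE\psi+a^2D/2)$. Taking $a=\delta/D$ gives
$$\Pr(\hat E\psi<E\psi-\delta)\le\exp(-N\delta^2/(2D)).$$
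There are fewer than $k|I|^{\ell+1}$ pairs $(s,iy)$. So some realization of $\hat P$ satisfies $\hat E\psi\ge E\psi-\delta$ for all of them.

For this realization we prove $\hat P_s(y)\ge Z_s(y)$ by induction on the length of the word. The claim holds for the empty word and for words of $P_s$-probability zero. Otherwise the induction hypothesis and (4) give
$$\hat P_s(iy)\ge\sum_{s'}\hat P(i,s'\mid s)Z_{s'}(y)\ge P_s(iy)\,\hat E\psi\ge P^{\rm reg}_s(iy)-(|y|+1)\delta P_s(iy).$$
Since also $\hat P_s(iy)\ge0$, the induction is complete. $\square$

### 4.2 Proof of Lemma 2

The condition $E[q\mid p,\varphi]=p$ says that $E[(q-p)\psi(p,\varphi)]=0$ for all continuous $\psi$. So the distributions of forecast triples form a compact convex set, on which $A$, $B$ and $C$ are continuous and affine. It follows that $\mathcal M(\beta)$ is compact, shrinks as $\beta$ grows, and has the stated intersection property.

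For $\beta<1$, the triple in which $p=q$ is uniform and $\varphi=1$ is strictly feasible. Mixing in a small amount of it makes any feasible triple strictly feasible. Next, partition $\Delta(I)$ into finitely many small cells. Replace $p$ by its conditional expectation given $\varphi$ and the cell of $p$. Replace $q$ by its conditional expectation given $\varphi$ and both cells. The result is a nearby forecast triple with finitely many values. Finally, perturb the probabilities of $(p,\varphi)$ to rational ones, keeping the conditional distributions of $q$. This proves the density statement.

Given a $\beta$-feasible triple, set $\theta=H(p)-E[H(q)\mid p,\varphi]$. Draw $i$ from $q$ and let $j$ be a best reply to $q$. Conditionally on $(p,\varphi)$, the letter $i$ has distribution $p$, and its mutual information with $j$ is at most $\theta$. Hence $EV(q)\ge Ev(p,\theta)$. Also,
$$\beta E\theta=\beta A\le C-\beta B=E\big[\varphi\big((1-\beta)H(p)-\theta\big)\big],$$
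so $(p,\theta)$ satisfies the constraint in (2).

Conversely, let a finitely valued $(p,\theta)$ satisfy that constraint. Let $\varphi$ be the indicator of $(1-\beta)H(p)>\theta$. Draw $(i,j)$ from a distribution $Q$ that attains $v(p,\theta)$, and set $q=Q(\cdot\mid j)$. Then $EV(q)\le Ev(p,\theta)$ and $H(p)-E[H(q)\mid p,\theta]\le\theta$. The latter inequality shows that the triple is $\beta$-feasible. The two maximization problems therefore have the same value, and both attain it.

Monotonicity of $\rho$ is now clear. Left continuity follows from the intersection property and compactness. Right continuity on $[0,1)$ follows from the density of the strictly feasible triples. At $\beta=1$ the constraint in (2) forces $\theta=0$, so $\rho(1)=0$. $\square$

### 4.3 Proof of Proposition 1

Since $C>\beta(A+B)$, we have $B\ge C>0$, and there are $\delta,\varepsilon>0$ with
$$A+B+C-\delta>(1+\beta+3\varepsilon)(A+B+3\delta).$$
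Let $m_0$ be a common denominator of the probabilities of $(p,\varphi)$. Let $m$ be the largest multiple of $m_0$ with $2^{m(A+B+3\delta)}\le k$. Set
$$W=\lceil2^{m(A+\delta)}\rceil,\qquad N=\lceil k^{1+\beta+2\varepsilon}\rceil.$$
Then
$$N\,2^{-m(A+B+C-\delta)}\to0.\tag{5}$$

**The codebook.** A *block* is a word of length $m$. Assign to each position $t\in[m]$ a value $(\bar p_t,\varphi_t)$ of $(p,\varphi)$, so that the frequency of each value equals its probability. Put the positions with $\varphi_t=0$ first. They form the *head* of the block. The other positions form the *tail*, which is nonempty because $C>0$. Let $\bar P=\bar p_1\otimes\dots\otimes\bar p_m$.

For each *key* $w\in[W]$ and each $t\in[m]$, draw $u_t(w)\in\Delta(I)$ independently from the distribution of $q$ given $(p,\varphi)=(\bar p_t,\varphi_t)$. Let $U_w=u_1(w)\otimes\dots\otimes u_m(w)$. For a tail $y$, we write $U_w(y)$ and $\bar P(y)$ for its marginal probabilities.

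Let $w$ be uniform, and let $y$ be the tail of a block drawn from $U_w$. We can fix the codebooks so that

- (C1) $\|\frac1W\sum_wU_w-\bar P\|\to0$;
- (C2) $\Pr(U_w(y)>2^{-m(C-\delta)})\to0$;
- (C3) the distribution of $(\bar p_t,u_t(w))$, with $t$ uniform on $[m]$, converges to that of $(p,q)$.

Indeed, each of the three errors tends to 0 in expectation over the codebook. For (C1), apply (F4) to groups of $m_0$ positions of the same composition, each of which has mutual information $m_0A$. For (C2) and (C3), apply the law of large numbers.

Let $\mathcal Y$ be the set of tails with $|\log\bar P(y)+mB|\le m\delta$. Then $|\mathcal Y|\le2^{m(B+\delta)}$. By the law of large numbers and (C1), $\Pr(y\notin\mathcal Y)\to0$. Let $\kappa=\kappa_k\to0$ bound this probability and the quantities in (5), (C1) and (C2). Choose integers $r=r_k\le m$ with $r\to\infty$ and $r\kappa\to0$.

Obtain $U'_w$ from $U_w$ by replacing any tail outside $\mathcal Y$ with a fixed element of $\mathcal Y$. The head and the tail remain independent, and
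$$\frac1W\sum_w\|U'_w-U_w\|\le2\kappa.\tag{6}$$

**The automata.** For each function $f:[r]\times\mathcal Y\times[W]\times\mathcal Y\to[W]$ we define a process. It consists of iid *episodes* of $r$ blocks each. In an episode, the keys $w_1$ and $w_2$ are uniform and independent. Block $b$ is drawn from $U'_{w_b}$, its tail is denoted $y_b$, and
$$w_{b+1}=f(b,y_{b-1},w_b,y_b),\qquad2\le b<r.$$

This process is generated by an automaton $\sigma_f$ whose state consists of the position in the episode, one key, and one element of $\mathcal Y$. During the head of block $b$ it holds $(w_b,y_{b-1})$, with $y_0$ arbitrary, and draws each letter from $u_t(w_b)$. At the first position of the tail it does the following in a single transition:

- it draws all of $y_b$ and outputs its first letter;
- it computes the next key, or draws it uniformly if $b\in\{1,r\}$;
- it replaces the pair that it holds with the next key and $y_b$.

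The remaining letters of the tail are read from the state. The number of states is $rmW|\mathcal Y|$, which is at most $k$ for large $k$. Let $\mu_k$ be the distribution of $\sigma_f$ when $f$ is uniform.

**Comparison with independent keys.** An *ideal episode* is one in which all $r$ keys are iid and uniform. Condition on the keys and letters of fewer than $N$ episodes. We claim that the conditional distribution of the keys and letters of the next episode is within $O(r\kappa)$ of the ideal one.

The conditioning fixes $f(b,\cdot)$ on at most $N$ triples for each $b$, and leaves its other values iid and uniform. Different blocks of an episode use different values of $b$. So we can couple the next episode with an ideal one until some triple $(y_{b-1},w_b,y_b)$ is among those already used for that $b$.

In the ideal episode, $y_{b-1}$ is independent of $(w_b,y_b)$. At a cost of $O(\kappa)$ in probability, we may take $y_{b-1}$ to be drawn from $\bar P$ and $y_b$ from $U_{w_b}$. At a further cost of $O(\kappa)$, we may discard the outcomes with $y_{b-1}\notin\mathcal Y$ or $U_{w_b}(y_b)>2^{-m(C-\delta)}$. Each remaining triple has probability at most
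$$2^{-m(B-\delta)}\,2^{-m(A+\delta)}\,2^{-m(C-\delta)}.$$
By (5), a given set of $N$ triples is hit with probability $O(\kappa)$. Summing over $b$ proves the claim.

**The informed forecasts.** Extend $\bar p_t$ and $u_t$ periodically to all stages. Let $\tilde q_t$ be the distribution of $i_t$ given $f$, the first two keys of the current episode, and the earlier letters of that episode. At the start of block $b$ these data determine $w_b$, and the block has conditional distribution $U'_{w_b}$. By the claim, $w_b$ is within $O(r\kappa)$ of uniform. So (6) and (F2) give
$$E\|\tilde q_t-u_t(w_b)\|=O(r\kappa)$$
for every stage $t$ in block $b$.

Given $f$, earlier episodes are irrelevant to the forecast. The first two keys have entropy $2\log W=O(m)$. By (F1), the average of $E\|\tilde q_t-q_t\|$ over an episode is $O(r^{-1/2})$. An episode has length $O(\log^2k)=o(L_k)$. Together with (C3), this shows that, for $t$ uniform on $[L_k]$,
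$$(\bar p_t,q_t)\text{ converges in distribution to }(p,q).\tag{7}$$

**The agent's forecasts.** Divide time into *stretches* of $N$ episodes. Let $p^\circ_t$ be the distribution of $i_t$ given the earlier letters of its stretch. By (C1) and (6), the letters of an ideal episode have a distribution within $O(r\kappa)$ of $\bar P^{\otimes r}$. The claim and (F2) therefore give
$$E\|p^\circ_t-\bar p_t\|=O(r\kappa)\quad\text{for every }t.\tag{8}$$
In the first stretch $p_t=p^\circ_t$, so (7) and (8) prove (a).

For (b), let $\omega$ comprise all the agent's randomization, including his choice of automaton. It is independent of the source. Let $\tilde p_t$ be the distribution of $i_t$ given $\omega$, his memory state at the start of the current stretch, and the earlier letters of that stretch. These data determine $j_t$, so $Eg(i_t,j_t)\ge EV(\tilde p_t)$.

By (F1), each stretch contributes at most $\log n_k$ to $\sum_{t\le L_k}E\,\mathrm{KL}(\tilde p_t\|p^\circ_t)$, and the first stretch contributes nothing. The sum is therefore 0 if $L_k\le N$, and it is always at most $L_k\log n_k/N$. Under the hypothesis of (b), it is at most $k^{-\varepsilon}L_k$. By Pinsker's inequality and (8), the agent's average cost is at least $EV(p)-o(1)$. By (7), the average informed cost tends to $EV(q)$. All these estimates are uniform in $\tau$, $n_k$ and $L_k$. $\square$

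### 4.4 Proof of Proposition 2

Write $T=T_k$, and set
$$D=k^\beta,\qquad\ell=\lceil\log^2k\rceil,\qquad\eta=\ell^{-5},\qquad d=\log(1/\eta).$$
Assign to each automaton $\sigma$ a kernel $K=\hat P$ as in Lemma 1, with the least admissible $N$. There are at most $(k|I|)^{kN}$ such kernels. So, when $\sigma$ is drawn from $\mu_k$,
$$H(K)\le k^{1+\beta+o(1)}=o(T).\tag{9}$$

We compare the surprise of several observers at the realized letter $i_t$:
$$X_t=-\log\Pr(i_t\mid K,i_{<t}),\qquad Y_t=-\log q_t(i_t),$$
$$S^a_t=-\log\Pr(i_t\mid\sigma,s_1,\dots,s_a,i_{<t})\qquad(a\le t).$$
We write $X[a,b)=\sum_{a\le t<b}X_t$, and likewise for the others. By the Markov property, $S^a[a,b)=-\log P_{s_a}(i_a\dots i_{b-1})$. Thus the run over $[a,b)$ is regular if and only if
$$S^t[t,b)-S^{t+1}[t+1,b)\le\beta\log k\qquad\text{for all }a\le t<b.\tag{10}$$

**The good event.** Divide $[T]$ into *windows* of $\ell$ stages and a remainder of fewer than $\ell$ stages. Call a window $[a_0,e)$ *good* if the following hold for all $a_0\le a\le a'\le b\le c\le e$ and all $a\le t<e$.

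- (E1) Each of $X_t$ and $S^a_t$ is at most $d$.
- (E2) $S^{a'}[b,c)\le\min\{X[b,c),\,Y[b,c),\,S^a[b,c)\}+d$.
- (E3) If the run over $[a,b)$ is regular, then $X[a,b)\le S^a[a,b)+\log k+2d$.

Each bound in (E1) fails with probability at most $|I|\eta$. Each of the three comparisons in (E2) fails with probability at most $\eta$, by (F3) applied conditionally on $(\sigma,s_1,\dots,s_{a'},i_{<b})$.

For (E3), let $y=i_a\dots i_{b-1}$. By Lemma 1, a word with $\hat P_s(y)<\eta P_s(y)$ satisfies $P^{\rm reg}_s(y)\le2\eta P_s(y)$. Summing over such words, we see that the run is regular and $\hat P_{s_a}(y)<\eta P_{s_a}(y)$ with probability at most $2\eta$. Next apply (F3) conditionally on $(K,i_{<a})$, with $\nu'=\frac1k\sum_s\hat P_s$. Except with probability $\eta$,
$$X[a,b)\le-\log\hat P_{s_a}(y)+\log k+d.$$
So each instance of (E3) fails with probability at most $3\eta$.

There are $O(\ell^4)$ conditions in all. Hence a window is good with probability $1-O(1/\ell)$.

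**Marking a good window.** We define stages $a_r$ and $c_r$ recursively, starting from $a_0$. Given $a_{r-1}$, let $b_r$ be the largest $b\in[a_{r-1},e]$ for which the run over $[a_{r-1},b)$ is regular. The empty run is regular, so $b_r$ exists.

- If $b_r=e$, set $c_r=e$ and $z=r-1$, and stop.
- Otherwise set $c_r=b_r+1$. Choose $t\in[a_{r-1},c_r)$ that violates (10) with $b=c_r$, and set $a_r=t+1$.

We have $a_{r-1}<a_r\le c_r\le e$, so the recursion stops. Moreover, $b_{r+1}\ge b_r$. This is clear if $a_r>b_r$, and otherwise it holds because a final segment of a regular run is regular. Hence $c_1\le\dots\le c_{z+1}=e$.

Apply (E3) to $[a_r,b_{r+1})$, and (E1) to the one additional letter, if there is one. This gives
$$X[a_r,c_{r+1})-S^{a_r}[a_r,c_{r+1})\le\log k+3d,\qquad0\le r\le z.\tag{11}$$
For $1\le r\le z$ and $t=a_r-1$, the violation of (10) and (E1) give $S^t[a_r,c_r)-S^{a_r}[a_r,c_r)\ge\beta\log k-d$. Since $a_{r-1}\le t$, (E2) then gives
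$$S^{a_{r-1}}[a_r,c_r)-S^{a_r}[a_r,c_r)\ge\beta\log k-2d,\qquad1\le r\le z.\tag{12}$$

The intervals in (11) overlap. For a stage $t$ of the window, let $r^-(t)$ be the least $r\ge0$ with $t<c_{r+1}$, and let $r^+(t)$ be the largest $r\le z$ with $a_r\le t$. Then $r^-(t)\le r^+(t)$, and
$$t\in[a_r,c_{r+1})\iff r^-(t)\le r\le r^+(t),$$
$$t\in[a_r,c_r)\iff r^-(t)<r\le r^+(t).$$
Set $\varphi_t=1$ if $r^-(t)<r^+(t)$, and $\varphi_t=0$ otherwise. Let $S^-_t$ and $S^+_t$ denote $S^{a_r}_t$ for $r=r^-(t)$ and $r=r^+(t)$, respectively. In (13)–(15), sums range over the window.

When we add the inequalities (12), the terms at each stage telescope:
$$\sum_t\varphi_t(S^-_t-S^+_t)\ge z(\beta\log k-2d).\tag{13}$$
By (E1), the left side is at most $\ell d$. So for large $k$ we have $z\le z^*:=\lceil2\ell d/(\beta\log k)\rceil$. Note that $z^*d=o(\ell)$.

For a fixed $r$, the stages with $r^-(t)<r<r^+(t)$ form a possibly empty subinterval of $[a_r,c_{r+1})$. By (E2), they contribute at least $-d$ to the left side of (11). Deleting them and summing over $r$ gives
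$$\sum_t\big[(X_t-S^-_t)+\varphi_t(X_t-S^+_t)\big]\le(z+1)(\log k+4d).\tag{14}$$

Multiply (14) by $\beta$ and subtract (13). The terms $z\beta\log k$ cancel, leaving
$$\sum_t\big[\beta(1+\varphi_t)X_t-(\beta+\varphi_t)S^-_t+(1-\beta)\varphi_tS^+_t\big]\le\log k+6(z+1)d.$$
The last term in the brackets is nonnegative and may be dropped. The window splits into at most $2z+1$ intervals on which $(r^-,r^+)$ is constant. On each of them, (E2) lets us replace $S^-$ with $Y$ at a cost of at most $2d$. We conclude that
$$\sum_t\big[\beta(1+\varphi_t)X_t-(\beta+\varphi_t)Y_t\big]\le\log k+10(z^*+1)d=o(\ell).\tag{15}$$

**From surprises to entropies.** Set $\varphi_t=0$ in the windows that are not good and in the remainder. There the summand in (15) is at most $X_t$. The moment $EX_t^2$ is bounded by a constant that depends only on $|I|$. By the Cauchy–Schwarz inequality, the expected contribution of these stages is at most $O(T\ell^{-1/2}+\ell)$. Therefore
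$$E\sum_{t=1}^T\big[\beta(1+\varphi_t)X_t-(\beta+\varphi_t)Y_t\big]\le o(T).\tag{16}$$

The marks $\Phi=(\varphi_1,\dots,\varphi_T)$ depend on hidden states and on future letters, but they carry little information. In each window the marked stages form a union of at most $z^*$ intervals. Hence
$$H(\Phi)\le\frac T\ell\cdot2z^*\log(\ell+1)=o(T).\tag{17}$$

Let $\tilde p_t$ and $\tilde q_t$ be the distributions of $i_t$ given $(K,\Phi,i_{<t})$ and $(\sigma,\Phi,i_{<t})$, respectively. Since $K$ is a function of $\sigma$, we have $E[\tilde q_t\mid K,\Phi,i_{<t}]=\tilde p_t$. Thus $(\tilde p_t,\tilde q_t,\varphi_t)$, with $t$ uniform on $[T]$, is a forecast triple. Furthermore,
$$E[X_t\mid K,\Phi,i_{<t}]\ge H(\tilde p_t),\qquad E[Y_t\mid\sigma,\Phi,i_{<t}]=H(\tilde q_t)+\mathrm{KL}(\tilde q_t\|q_t).$$
By (16), (17) and (F1),
$$\frac1T\sum_{t=1}^TE\big[\beta(1+\varphi_t)H(\tilde p_t)-(\beta+\varphi_t)H(\tilde q_t)\big]\le o(1)+\frac{2H(\Phi)}T=o(1).$$
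Every limit point of these triples is therefore $\beta$-feasible. Finally, by (9), (17) and (F1), the averages of $E\|\tilde p_t-p_t\|$ and $E\|\tilde q_t-q_t\|$ tend to 0. So $(p_t,q_t)$ and $(\tilde p_t,\tilde q_t)$ have the same limit distributions. $\square$

### 4.5 Proof of Theorem 1

**The lower bound.** For $\beta\ge1$ there is nothing to prove. For $\beta<1$, apply Proposition 1(b) with $\max(\beta,0)$ in place of $\beta$. By Lemma 2, the triple can be chosen with $E[V(p)-V(q)]$ arbitrarily close to $\rho(\beta)$. The bound holds for mixtures of automata in $\mathcal A^*_\Delta(n_k)$. It extends to $L_k=\infty$ because it is uniform in the horizon and the priors have finite support.

**The upper bound.** If $\beta>0$, choose $0<\beta'<\beta''<\min(\beta,1)$ and set $T=\lceil k^{1+\beta''}\rceil$. If $\beta\le0$, set $\beta'=0$ and $T=1$. In both cases $T+\log k=o(\min(\log n_k,L_k))$.

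Consider the zero-sum game with payoff $\mathrm{Reg}_T$ in which the agent's memory is unrestricted. He has finitely many pure strategies. His best reply to a prior $\mu$ has expected regret $E[V(p)-V(q)]$, computed under $\lambda(\mu,T)$. This is at most $\rho(\beta')+o(1)$, uniformly in $\mu$. For $\beta>0$ this follows from Proposition 2 and Lemma 2. For $\beta\le0$ it follows from Lemma 2, because every forecast triple is $0$-feasible. By the minimax theorem, there is a mixed strategy $\tau^*$ with
$$\mathrm{Reg}_T(\sigma,\tau^*)\le\rho(\beta')+o(1)\quad\text{for all }\sigma\in\mathcal A^o_\Delta(k).\tag{18}$$

Let the agent draw a pure strategy from $\tau^*$ and restart it in each *round* of $T$ stages. Recording the history of a round takes at most $|I|^T\le n_k$ states.

Fix $\sigma$. Let $c(s,\tau)$ be the expected average cost of $\tau$ in a round that starts at the state $s$. Let $c^*(s)$ be that of an optimizing observer who knows both $\sigma$ and $s$. Applying (18) to the automaton started at $s$ gives
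$$c(s,\tau^*)\le c^*(s)+\rho(\beta')+o(1).\tag{19}$$
Let $\pi_e$ be the distribution of the state at the start of round $e$. In that round the agent's expected average cost is $\sum_s\pi_e(s)c(s,\tau^*)$. The informed cost is at least $\sum_s\pi_e(s)c^*(s)$, since revealing the state can only lower it. An incomplete last round adds $O(T/L_k)$ to the regret. Hence $\limsup_kR^{L_k}[k,n_k]\le\rho(\beta')$. If $\beta>0$, let $\beta'$ increase to $\min(\beta,1)$ and use the continuity of $\rho$.

**A deterministic automaton.** Suppose that $L_k=\infty$. Choose a prime $N$ with $kT<N\le2kT$, and draw pure strategies $\tau_1,\dots,\tau_N$ independently from $\tau^*$. Fix a word in $I^T$. By Hoeffding's inequality, the mean of their average costs against this word exceeds the average cost of $\tau^*$ by more than $k^{-1/4}\|g\|$ with probability at most $\exp(-T\sqrt k/2)$. For large $k$ this is less than $|I|^{-T}$. So some realization works for all words at once. It then satisfies, for all $\sigma$ and $s$,
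$$\frac1N\sum_{a=1}^Nc(s,\tau_a)\le c(s,\tau^*)+k^{-1/4}\|g\|.\tag{20}$$
Let the agent play $\tau_a$ in the rounds $e\equiv a\pmod N$. This takes at most $N|I|^T\le n_k$ states.

The states of $\sigma$ at the starts of the rounds form a Markov chain on $[k]$. Its recurrent classes have periods at most $k$. So the sequence $(\pi_e)$ is asymptotically periodic, with a period coprime to $N$. Consequently it has the same Cesàro limit $\bar\pi$ along every residue class modulo $N$. The agent's long-run cost is thus $\sum_s\bar\pi(s)\frac1N\sum_ac(s,\tau_a)$, while the lower limit of the average informed cost is at least $\sum_s\bar\pi(s)c^*(s)$. By (19) and (20), the regret is at most $\rho(\beta')+o(1)$, uniformly in $\sigma$. We conclude as before. $\square$

### 4.6 Proof of Theorem 2

By Proposition 2, every limit point belongs to $\mathcal M(\beta')$ for all $\beta'<\beta$. By Lemma 2, it belongs to $\mathcal M(\beta)$.

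Conversely, by Proposition 1(a) and Lemma 2, the elements of a dense subset of $\mathcal M(\beta)$ are limits of sequences $\lambda(\mu_k,L_k)$. A diagonal argument gives all of $\mathcal M(\beta)$. $\square$

## 5 The shape of the learning curve

At $\beta=0$ the constraint in (2) is void, so
$$\rho(0)=\max_p\Big[V(p)-\sum_ip(i)\min_jg(i,j)\Big].$$
By the minimax theorem, this is the worst-case regret of the best constant mixed action. It is positive unless one action is a best reply to every letter.

Take $p$ to be a maximizer, and let $\theta=H(p)$ with probability $1-\beta$ and $\theta=0$ otherwise. This satisfies the constraint in (2), so $\rho(\beta)\ge(1-\beta)\rho(0)$. Thus, whenever no action is a best reply to every letter, the limit regret vanishes exactly from the exponent 2 on.

Consider now the prediction of a bit: $I=J=\{0,1\}$ and $g(i,j)=\mathbf 1\{i\ne j\}$. Let $h$ be the binary entropy function on $[0,1/2]$. Taking $p$ uniform and $\theta=(1-\beta)/(1+\beta)$ gives
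$$\rho(\beta)\ge\frac12-h^{-1}\Big(\frac{2\beta}{1+\beta}\Big).$$
We claim that
$$\rho(\beta)\sim\tfrac12\sqrt{(1-\beta)\ln2}\qquad\text{as }\beta\uparrow1.\tag{21}$$

The lower bound follows by expanding $h$ at $1/2$. For the upper bound, Pinsker's inequality gives $v(p,0)-v(p,\theta)\le\sqrt{\theta\ln2/2}$. Write $\theta=(1-\beta)x$. The constraint in (2) implies $\beta Ex\le E(1-x)^+\le1$. For every $x\ge0$,
$$\sqrt{8x}\le\min(1+2x,\ 2+x)=2+x-(1-x)^+.$$
Hence $E\sqrt{8x}\le2+(1-\beta)/\beta$, and (21) follows. Inverting (21) gives the exponent stated in the introduction.

This example shows why $\varphi$ is needed. Inequality (1) implies $\beta EH(p)\le EH(q)$. That comparison of average entropies, taken alone, would permit a uniform $p$ with $H(q)=\beta$ throughout, and so a regret asymptotically $\sqrt2$ times that in (21). For $\beta$ close to 1, Theorem 2 excludes these forecasts.

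## 6 Extensions

The theorems remain true under the other common definition of a hidden Markov source, in which each state emits a letter independently of the next state. Such a source with $k$ states belongs to $\mathcal A^o_\Delta(k)$. Conversely, an element of $\mathcal A^o_\Delta(\lfloor k/|I|\rfloor)$ is such a source with the state $(i_t,s_{t+1})$. The constant factor does not affect the exponents.

Theorem 1 also covers an agent who sees a signal from a fixed finite set before he acts, provided that the automaton generates the signal too. Let a letter be a pair of a signal and an outcome, and let $J$ be the set of maps from signals to actions.

Our proofs use the assumptions that the alphabet is fixed and that the source does not react to the agent. The agent's automaton is obtained from the minimax theorem. We bound its memory and its learning time, but not the computation needed to find or to run it.
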